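\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\DeclareMathOperator{\Tr}{Tr}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\sF}{\mathsf{F}}
\newcommand{\sG}{\mathsf{G}}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\cS}{\mathcal{S}}

\newtheorem{proposition}{\bf Proposition}
\newtheorem{definition}[proposition]{\bf Definition}
\newtheorem{corollary}[proposition]{\bf Corollary}

\begin{document}

\title{Convexity of Jensen $q$-Differences for $0\le q\le 1$:\\
From Scalars to Matrices up to a Universal Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Joint convexity is among the most useful properties of the Jensen-Shannon
divergence. Martins, Aguiar, and Figueiredo found the condition on a function
$\varphi$ under which the Jensen $q$-differences of the $\varphi$-entropy,
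which are nonextensive versions of that divergence, are convex for all weights.
This paper carries their result from vectors to Hermitian matrices. Let
$q\in[0,1]$ and let $\varphi$ be of class $C^2$, with $\varphi''>0$, on $(0,1)$
or $(0,\infty)$. We show that the scalar condition alone makes
$\kappa\sum_t\pi_t^q\Tr\varphi(A_t)-\Tr\varphi(\sum_t\pi_tA_t)$ jointly convex
in every dimension, with $\kappa=2^{3-q}$, and with $\kappa=2$ if $q=1$. Some
factor $\kappa>1$ is needed in general, and for $q<0$ no factor suffices. As a
consequence, the matrix $\varphi$-entropy is subadditive up to a factor $2$
whenever $1/\varphi''$ is concave. No factor is needed when $\varphi''$ is a
generalized Stieltjes function of order $2-q$; in particular, the quantum
Jensen-Tsallis $q$-difference is jointly convex for $q\in[0,1]$. Finally, on the
half-line and for $q=0$, no factor is needed if and only if $\varphi'$ is
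operator monotone.
\end{abstract}

\section{Introduction}

Many measures of dissimilarity are obtained by comparing the entropy of a
mixture with the average entropy of its components. The Shannon entropy leads in
this way to the Jensen-Shannon divergence (JSD) \cite{Lin}, and a
$\varphi$-entropy $-\sum_i\varphi(x_i)$ leads to a Jensen difference. Burbea and
Rao proved that, when $\varphi''>0$, the latter is jointly convex exactly if
$1/\varphi''$ is concave \cite{BR}. The same condition underlies the
subadditivity of $\varphi$-entropies used in concentration of measure
\cite{LO}. Motivated by the nonextensive entropies of Tsallis \cite{Tsallis},
Martins, Aguiar, and Figueiredo raised the weights in the average to a power
$q$. They showed that the resulting \emph{Jensen $q$-differences} are convex,
for all weights, if and only if $-1/\varphi''$ is $(2-q)$-convex
\cite[Prop.~7]{MAF}. From this they deduced the joint convexity of the
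Jensen-Tsallis $q$-difference (JTqD) for $q\in[0,1]$ \cite[Cor.~9]{MAF}.

In quantum information and in the study of random matrices, vectors are replaced
by Hermitian matrices and the entropy becomes $-\Tr\varphi(A)$. The results that
we know of in this setting concern $q=1$. Chen and Tropp introduced a class of
\emph{matrix entropies}, defined by an operator inequality required in every
dimension, and proved subadditivity for its members \cite{CT}. Virosztek showed
that these are precisely the functions with jointly convex matrix Jensen
differences \cite{Vir}. An explicit sufficient condition, that $\varphi''$ be
positive, decreasing, and operator convex, appears in \cite{HZ,PV}. The class
continues to be used, for example, in quantum algorithms \cite{LW} and in
measures of dependence \cite{WG}. It is, however, much smaller than the class of
Burbea and Rao, and these results give no information on the functions left out.

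Our aim is to show that the scalar condition of \cite{MAF} governs matrices of
all sizes, provided that the averaged entropy is multiplied by a universal
factor. Below, $\varphi$ is of class $C^2$, with $\varphi''>0$, on $(0,1)$ or
$(0,\infty)$. We obtain the following results:
\begin{itemize}
\item A dimension-free version of \cite[Prop.~7]{MAF}. For $q\in[0,1]$, the
smallest factor that yields convexity in all dimensions is at most
$2^{3-q}\le 8$ times the one needed for scalars, and at most twice that factor
when $q=1$ (Proposition~\ref{prop:main}). Hence, every $\varphi$ in the class of
Burbea and Rao obeys the inequality of Chen and Tropp up to a factor $2$. For
$q>0$, the factor can be traded for an arbitrarily small decrease of $q$ if all
the weights are small enough.
\item Convexity with no factor. For $q\in[0,1]$, this holds whenever $\varphi''$
is a generalized Stieltjes function of order $2-q$
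(Proposition~\ref{prop:stieltjes}). In particular, \cite[Cor.~9]{MAF} holds
without change for density matrices (Proposition~\ref{prop:tsallis}).
\item Necessary conditions. On the half-line, convexity with no factor, for all
weights and dimensions, forces $\varphi'$ to be operator monotone; for $q\le0$
this is also sufficient (Proposition~\ref{prop:halfline}). Thus, the factor
cannot be omitted in general. We also show that the dimension-free bound fails
for every $q<0$ (Proposition~\ref{prop:limits}).
\end{itemize}
We do not claim that the constants $2^{3-q}$ and $2$ are optimal.

Section~\ref{sec:entropies} recalls matrix $\varphi$-entropies and their second
derivatives. Matrix Jensen $q$-differences are defined in
Section~\ref{sec:qdiff}, which also gives a criterion for their convexity.
Section~\ref{sec:main} proves the main result and its consequences, and
Section~\ref{sec:exact} examines when the factor can be removed.
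Section~\ref{sec:tsallis} treats the Tsallis case, and
Section~\ref{sec:conclusion} closes with some open questions. The classical
facts that we use without proof are stated in the Appendix as (A1)--(A5).

\section{Matrix $\varphi$-Entropies}\label{sec:entropies}

\subsection{Generators}

Throughout, $I$ is either $(0,1)$ or $(0,\infty)$. To treat both cases at once,
let
\begin{equation}
w(x):=\begin{cases}1-x,&\text{if } I=(0,1),\\ 1,&\text{if } I=(0,\infty),\end{cases}
\end{equation}
so that $I=\{x: x>0,\ w(x)>0\}$. We write $\HH_d$ for the $d\times d$ Hermitian
matrices, $\HH_d(I)$ for the open convex set of those with spectrum in $I$, and
$\preceq$ for the positive semidefinite order. A function $g$ on $(0,\infty)$ is
\emph{operator monotone} if $0\prec A\preceq B$ implies $g(A)\preceq g(B)$ in
every dimension.

A \emph{generator} is a function $\varphi\in C^2(I)$ with $\varphi''>0$. Its
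\emph{matrix $\varphi$-entropy} is $A\mapsto-\Tr\varphi(A)$, which on diagonal
matrices is the $\varphi$-entropy of \cite{BR}. If $\varphi$ extends
continuously to the closure of $I$, the convexity statements below extend to the
boundary as well.

\subsection{Second Derivatives}

Equip the complex $d\times d$ matrices with the inner product
$\langle X,Y\rangle=\Tr X^*Y$. For $A,B\in\HH_d$, the operators $\sL_AX=AX$ and
$\sR_BX=XB$ are self-adjoint and commute; hence, $\sL_A\sR_B\succeq0$ whenever
$A,B\succeq0$. Given a continuous $k:I\to\mathbb{R}$, define
\begin{equation}\label{eq:G}
G_k(x,y):=\int_0^1k(\tau x+(1-\tau)y)\,d\tau,\qquad
\sG_k(A):=G_k(\sL_A,\sR_A).
\end{equation}
In an eigenbasis of $A$, with eigenvalues $a_1,\ldots,a_d$, the operator
$\sG_k(A)$ multiplies the $(i,j)$ entry of a matrix by $G_k(a_i,a_j)$. It is
therefore linear and monotone in $k$. For $k>0$ it is positive definite, and we
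set
\begin{equation}
\sF_k(A):=\sG_k(A)^{-1}.
\end{equation}
Both operators map $\HH_d$ into itself, because $G_k$ is symmetric. Any
self-adjoint $\sS$ with this property satisfies
$\langle H+iK,\sS(H+iK)\rangle=\langle H,\sS H\rangle+\langle K,\sS K\rangle$
for $H,K\in\HH_d$, so inequalities among such operators may be tested on
$\HH_d$.

Since $G_{\varphi''}$ is the divided difference of $\varphi'$, (A1) gives
\begin{equation}\label{eq:hessian}
\frac{d^2}{d\epsilon^2}\Tr\varphi(A+\epsilon H)\Big|_{\epsilon=0}
=\langle H,\sG_{\varphi''}(A)H\rangle
\end{equation}
for every $\varphi\in C^2(I)$. In particular, $\Tr\varphi$ is convex if
$\varphi$ is.

\section{Matrix Jensen $q$-Differences}\label{sec:qdiff}

\subsection{Definition}

By a \emph{weight vector} we mean $\pi=(\pi_1,\ldots,\pi_m)$, with $m\ge2$,
whose entries are positive and sum to one. Its largest entry is denoted by
$\pi_{\max}$.

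\medskip
\begin{definition}\label{def:T}
Let $\varphi$ be a generator, $\pi$ a weight vector, $q\in\mathbb{R}$, and
$\kappa\ge1$. For $A_1,\ldots,A_m\in\HH_d(I)$, let
\begin{equation}\label{eq:T}
T^{\pi,\kappa}_{q,\varphi}(A_1,\ldots,A_m):=
\kappa\sum_{t=1}^m\pi_t^q\Tr\varphi(A_t)
-\Tr\varphi\Big(\sum_{t=1}^m\pi_tA_t\Big).
\end{equation}
The \emph{matrix Jensen $q$-difference} is
$T^{\pi}_{q,\varphi}:=T^{\pi,1}_{q,\varphi}$. The \emph{convexity factor}
$\kappa_d(\varphi,q)$ is the least $\kappa\ge1$ such that \eqref{eq:T} is
jointly convex on $\HH_d(I)^m$ for every $m$ and $\pi$; it is $\infty$ if there
is no such $\kappa$. We set $\kappa_\infty:=\sup_d\kappa_d$.
\end{definition}
\medskip

On diagonal matrices, $T^\pi_{q,\varphi}$ is the Jensen $q$-difference of
\cite{MAF}. Because $\Tr\varphi$ is convex, convexity of \eqref{eq:T} survives
an increase of $\kappa$ or a decrease of $q$. It also survives limits in
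$\kappa$, so the least value in Definition~\ref{def:T} exists. Restriction to
multiples of the identity shows that $\kappa_1\le\kappa_d$.

The requirement $\varphi''>0$ excludes only affine functions. Indeed, suppose
that $\varphi\in C^2(I)$ and that \eqref{eq:T} is convex for $d=1$ and some
$\pi$. Differentiating twice at $(x,\ldots,x)$, in a direction that fixes the
mixture, gives $\varphi''\ge0$. Differentiating twice in the first argument at
$(x,y,\ldots,y)$ gives
$\pi_1^2\varphi''(\pi_1x+(1-\pi_1)y)\le\kappa\pi_1^q\varphi''(x)$. The zero set
of $\varphi''$ is thus both open and closed in $I$.

\subsection{A Convexity Criterion}

The next proposition turns convexity into an operator inequality. The passage
from quadratic forms to inverse operators is the one used for $q=1$ in
\cite{CT,Vir,HZ,PV}, and goes back to Lieb \cite{Lieb}. We need it with
arbitrary coefficients.

\medskip
\begin{proposition}\label{prop:criterion}
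Let $k:I\to(0,\infty)$ be continuous, $A_1,\ldots,A_m,C\in\HH_d(I)$, and
$c_1,\ldots,c_m>0$. Then,
\begin{equation}\label{eq:operator}
\sum_t c_t\,\sF_k(A_t)\preceq\sF_k(C)
\end{equation}
if and only if, for all $H_1,\ldots,H_m\in\HH_d$ and $H=\sum_tH_t$,
\begin{equation}\label{eq:form}
\langle H,\sG_k(C)H\rangle\le\sum_tc_t^{-1}\langle H_t,\sG_k(A_t)H_t\rangle.
\end{equation}
\end{proposition}
\begin{IEEEproof}
Let $\sS$ be the left side of \eqref{eq:operator}. Fix $H$ and put
$H_t^0=c_t\sF_k(A_t)\sS^{-1}H$, so that $\sum_tH^0_t=H$. Any other decomposition
of $H$ has the form $H_t=H_t^0+D_t$, with $\sum_tD_t=0$. The right side of
\eqref{eq:form} then equals
\[
\langle H,\sS^{-1}H\rangle+\sum_tc_t^{-1}\langle D_t,\sG_k(A_t)D_t\rangle,
\]
since the cross terms add up to $2\sum_t\langle D_t,\sS^{-1}H\rangle=0$. Thus,
\eqref{eq:form} is equivalent to $\sG_k(C)\preceq\sS^{-1}$. As inversion
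reverses the order, this is \eqref{eq:operator}.
\end{IEEEproof}
\medskip

Inequality \eqref{eq:form} is linear in $k$. Therefore, for fixed matrices and
coefficients, \emph{the set of functions $k$ satisfying \eqref{eq:operator} is
closed under positive mixtures}, including continuous functions obtained by
integration against a positive measure.

\medskip
\begin{corollary}\label{cor:criterion}
Let $\varphi$ be a generator and $k=\varphi''$. Then,
$T^{\pi,\kappa}_{q,\varphi}$ is convex on $\HH_d(I)^m$ if and only if, for all
$A_1,\ldots,A_m\in\HH_d(I)$,
\begin{equation}\label{eq:criterion}
\sum_t\pi_t^{2-q}\,\sF_k(A_t)\preceq\kappa\,\sF_k\Big(\sum_t\pi_tA_t\Big).
\end{equation}
\end{corollary}
\begin{IEEEproof}
By \eqref{eq:hessian}, nonnegativity of the second derivative of \eqref{eq:T} in
the direction $(H_1/\pi_1,\ldots,H_m/\pi_m)$ is \eqref{eq:form} with
$C=\sum_t\pi_tA_t$ and $c_t=\pi_t^{2-q}/\kappa$.
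\end{IEEEproof}

\subsection{The Scalar Case}

For $d=1$, condition \eqref{eq:criterion} reads
\begin{equation}\label{eq:scalar}
\sum_t\frac{\pi_t^{2-q}}{\varphi''(x_t)}\le
\frac{\kappa}{\varphi''\left(\sum_t\pi_tx_t\right)}.
\end{equation}
In \cite{MAF}, a function $f$ is called $s$-convex if
$f(\theta x+(1-\theta)y)\le\theta^sf(x)+(1-\theta)^sf(y)$ for all $x,y$ and
$\theta\in[0,1]$; the notion is also known as $s$-convexity in the sense of
Breckner \cite{DF}. By induction on $m$, for $q\le 1$,
\begin{equation}\label{eq:MAF}
\kappa_1(\varphi,q)=1\quad\Longleftrightarrow\quad
-1/\varphi''\text{ is $(2-q)$-convex},
\end{equation}
which is \cite[Prop.~7]{MAF}. For $q>1$, equal weights and equal points in
\eqref{eq:scalar} give $\kappa\ge m^{q-1}$ for all $m$, so $\kappa_1=\infty$.

The necessity in \eqref{eq:MAF} needs all weight vectors, although \cite{MAF}
does not make this explicit. For instance, let $q=0$, $\pi=(1/2,1/2)$, and
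$1/\varphi''(x)=1+x^5$ on $(0,1)$. Then \eqref{eq:scalar} holds with $\kappa=1$,
because $1\le1/\varphi''\le2$. Yet $2$-convexity of $-1/\varphi''$ would make
$x^{-2}(1+x^5)$ nonincreasing, which fails near $x=1$.
Proposition~\ref{prop:single} shows what a single weight vector does imply.

\section{Convexity in Every Dimension}\label{sec:main}

We first exhibit a cone of second derivatives for which \eqref{eq:criterion}
holds with $\kappa=1$ in all dimensions. We then show that the scalar condition
places $\varphi''$ within a constant factor of this cone.

\subsection{Generalized Stieltjes Functions}

A map $\sP$ from positive definite matrices to operators is called
\emph{superadditive} if $\sP(A+B)\succeq\sP(A)+\sP(B)$. The following proof
relies on formula \eqref{eq:hansen}, which Hansen applied to the generators
$x^r$ with $1<r\le2$ \cite[Th.~3.1]{Hansen}. The additional step is to take an
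operator mean with $\sL_A\sR_A$, which is superadditive although it is not
concave.

\medskip
\begin{proposition}\label{prop:power}
Let $q\in[0,1]$, and let $\sP_q:=\sF_k$ for $k(x)=x^{q-2}$ on $(0,\infty)$.
Then, in every dimension, $\sP_q$ is superadditive and homogeneous of degree
$2-q$.
\end{proposition}
\begin{IEEEproof}
Homogeneity is clear from \eqref{eq:G}. Since $\sP_q(A)$ is continuous in $q$,
we may assume that $p:=1-q>0$. Let $M_\tau(x,y)=(\tau x^p+(1-\tau)y^p)^{1/p}$.
For $x\neq y$, direct integration gives
\begin{equation}\label{eq:hansen}
\int_0^1M_\tau(x,y)^{1-p}\,d\tau=\frac{p\,(x-y)}{x^p-y^p},
\end{equation}
and hence
\begin{equation}\label{eq:power}
\frac1{G_k(x,y)}=\frac{p\,(x-y)}{y^{-p}-x^{-p}}
=\int_0^1M_\tau(x,y)^{1-p}\,(xy)^p\,d\tau .
\end{equation}
The first and last expressions also agree for $x=y$.

If $\sS_1$ and $\sS_2$ are superadditive maps with positive definite values, and
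$\sigma_f$ is as in (A4), then $\sS_1\,\sigma_f\,\sS_2$ is superadditive, because
\begin{align*}
\sS_1(A+B)\,\sigma_f\,\sS_2(A+B)
&\succeq\big(\sS_1(A)+\sS_1(B)\big)\,\sigma_f\,\big(\sS_2(A)+\sS_2(B)\big)\\
&\succeq\sS_1(A)\,\sigma_f\,\sS_2(A)+\sS_1(B)\,\sigma_f\,\sS_2(B).
\end{align*}
We use this twice, for each $\tau\in(0,1)$. First,
$f(u)=(\tau u^p+1-\tau)^{1/p}$ is operator monotone by (A2): if $0<\arg u<\pi$,
then $0<\arg(\tau u^p+1-\tau)<p\pi$. Thus,
$M_\tau(\sL_A,\sR_A)=\sR_A\,\sigma_f\,\sL_A$ is superadditive. Second,
$\sL_A\sR_A$ is superadditive, since $\sL_A\sR_B+\sL_B\sR_A\succeq0$. With the
operator monotone function $h(u)=u^p$, it follows that
\[
M_\tau(\sL_A,\sR_A)\,\sigma_h\,(\sL_A\sR_A)
=M_\tau(\sL_A,\sR_A)^{1-p}(\sL_A\sR_A)^p
\]
is superadditive. By \eqref{eq:power}, its integral over $\tau$ is $\sP_q(A)$.
\end{IEEEproof}

\medskip
\begin{definition}\label{def:S}
For $s>0$, the class $\cS_s$ of \emph{generalized Stieltjes functions of order
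$s$} on $I$ consists of the functions
\begin{equation}\label{eq:S}
k(x)=\int_{[0,1]}\big(\theta x+(1-\theta)w(x)\big)^{-s}\,d\mu(\theta),
\end{equation}
where $\mu$ is a finite, nonzero, positive measure.
\end{definition}
\medskip

Every affine function $\ell$ that is positive on $I$ is a positive multiple of
some $\theta x+(1-\theta)w(x)$. Thus, $\cS_s$ contains every finite-valued,
nonzero, positive mixture of functions $\ell^{-s}$. On the half-line, $\cS_s$
consists of the functions $\beta+\int_{[0,\infty)}(x+\xi)^{-s}d\nu(\xi)$, with
$\beta\ge 0$ and $\nu\ge 0$ not both zero. For $q=1$ and $I=(0,\infty)$, the
next result is known from \cite[Th.~1.3]{HZ} and \cite{Vir}.

\medskip
\begin{proposition}\label{prop:stieltjes}
If $q\in[0,1]$ and $\varphi''\in\cS_{2-q}$, then $\kappa_\infty(\varphi,q)=1$.
\end{proposition}
\begin{IEEEproof}
By closure under mixtures, it is enough to verify \eqref{eq:criterion}, with
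$\kappa=1$, for $k=\ell^{q-2}$, where $\ell$ is affine and positive on $I$. In
this case, $\sF_k(A)=\sP_q(\ell(A))$, and Proposition~\ref{prop:power} yields
\[
\sF_k\Big(\sum_t\pi_tA_t\Big)=\sP_q\Big(\sum_t\pi_t\,\ell(A_t)\Big)
\succeq\sum_t\sP_q\big(\pi_t\,\ell(A_t)\big)=\sum_t\pi_t^{2-q}\,\sF_k(A_t).
\]
\end{IEEEproof}

\subsection{Approximation of the Second Derivative}

For $x,z\in I$, let
\begin{equation}
\lambda(x,z):=\min\left\{\frac zx,\frac{w(z)}{w(x)}\right\}\in(0,1].
\end{equation}
This is the supremum of the weights with which $x$ can enter a mixture equal to
$z$. In particular, since $w$ is affine,
\begin{equation}\label{eq:split}
0<\theta<\lambda(x,z)\quad\Longrightarrow\quad
\frac{z-\theta x}{1-\theta}\in I .
\end{equation}

\medskip
\begin{definition}
The \emph{growth constant} of a generator $\varphi$ is
\begin{equation}\label{eq:gamma}
\gamma(\varphi,q):=\sup_{x,z\in I}\ \lambda(x,z)^{2-q}\,
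\frac{\varphi''(z)}{\varphi''(x)}\in[1,\infty].
\end{equation}
\end{definition}
\medskip

The next proof adapts two devices from the theory of interpolation functions:
passing to the least concave majorant, and replacing a minimum by a smooth
kernel of the same size \cite{Peetre}, \cite[Sec.~5.4]{BL}.

\medskip
\begin{proposition}\label{prop:approx}
Let $\varphi$ be a generator and $k=\varphi''$.
\begin{enumerate}
\item[(i)] If $q\in[0,1]$ and $\gamma=\gamma(\varphi,q)$ is finite, there is
$\tilde k\in\cS_{2-q}$ with $\tilde k\le k\le2^{3-q}\gamma\,\tilde k$.
\item[(ii)] If $\kappa_1=\kappa_1(\varphi,1)$ is finite, there is
$\tilde k\in\cS_1$ with $\tilde k\le k\le2\kappa_1\tilde k$.
\end{enumerate}
\end{proposition}
\begin{IEEEproof}
To prove (i), let $s=2-q$. The map $x\mapsto u=(w(x)/x)^s$ is a bijection from
$I$ onto $(0,\infty)$, so we may define $j(u):=w(x)^sk(x)$. If $v$ is the image
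of $z$, then \eqref{eq:gamma} gives
\begin{align*}
j(v)&\le\gamma\,w(z)^sk(x)\max\left\{\frac{x^s}{z^s},\frac{w(x)^s}{w(z)^s}\right\}
=\gamma\,j(u)\max\left\{\frac vu,1\right\}\\
&\le\gamma\,j(u)\left(1+\frac vu\right).
\end{align*}
For fixed $u$, the last expression is an affine function of $v$ that majorizes
$j$ and equals $2\gamma j(u)$ at $v=u$. The infimum $\hat\jmath$ of all affine
majorants of $j$ is therefore a positive concave function with
$j\le\hat\jmath\le2\gamma j$.

Put $\hat k(x)=w(x)^{-s}\hat\jmath(u)$, so that $k\le\hat k\le2\gamma k$.
Representing $\hat\jmath$ as in (A5), we get
\[
\hat k(x)=a\,w(x)^{-s}+b\,x^{-s}
+\int\max\big\{x,\ \xi^{-1/s}w(x)\big\}^{-s}\,d\mu(\xi).
\]
Let $k^*$ be the same expression with the maximum replaced by the sum
$x+\xi^{-1/s}w(x)$. The sum lies between the maximum and twice the maximum, so
$k^*\le\hat k\le2^sk^*$. In particular, $k^*$ is finite and positive, and
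$k^*\in\cS_s$. The function $\tilde k=k^*/(2\gamma)$ satisfies
$\tilde k\le k\le2^{s+1}\gamma\tilde k$, as required.

To prove (ii), let $\hat f(z)$ be the supremum of $\sum_t\pi_t/k(x_t)$ over all
representations $z=\sum_t\pi_tx_t$ with $x_t\in I$. This function is concave,
and \eqref{eq:scalar} gives $1/k\le\hat f\le\kappa_1/k$. Define $g$ on
$(0,\infty)$ by $\hat f(x)=w(x)\,g(x/w(x))$. On the half-line $g=\hat f$, while
for $I=(0,1)$ we have $g(y)=(1+y)\hat f(y/(1+y))$, the restriction to a line of
the perspective of $\hat f$. In both cases, $g$ is positive and concave.
Represent $g$ as in (A5), and set
\[
g^*(y)=a+by+\int\frac{\xi y}{\xi+y}\,d\mu(\xi).
\]
Then $g^*\le g\le2g^*$, and $g^*$ is operator monotone, because each function
$\xi y/(\xi+y)=\xi-\xi^2/(\xi+y)$ is. By (A3),
\[
k^*(x):=\frac1{w(x)\,g^*(x/w(x))}
=\frac{\beta}{w(x)}+\int\frac{d\nu(\xi)}{x+\xi\,w(x)},
\]
so $k^*\in\cS_1$. From $1/k^*\le\hat f\le2/k^*$ we obtain
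$k^*/2\le k\le\kappa_1k^*$, and we take $\tilde k=k^*/2$.
\end{IEEEproof}

\subsection{The Main Result}

We can now determine the convexity factor in every dimension, within a universal
constant, from the explicit scalar quantity \eqref{eq:gamma}.

\medskip
\begin{proposition}\label{prop:main}
For every generator $\varphi$ and every $q\in[0,1]$,
\begin{equation}\label{eq:main}
\gamma(\varphi,q)\le\kappa_1(\varphi,q)\le\kappa_\infty(\varphi,q)
\le2^{3-q}\,\gamma(\varphi,q).
\end{equation}
Moreover, $\kappa_\infty(\varphi,1)\le2\,\kappa_1(\varphi,1)$. In particular, if
$-1/\varphi''$ is $(2-q)$-convex, then
\[
(A_1,\ldots,A_m)\mapsto
2^{3-q}\sum_t\pi_t^q\Tr\varphi(A_t)-\Tr\varphi\Big(\sum_t\pi_tA_t\Big)
\]
is jointly convex on $\HH_d(I)^m$ for all $d$, $m$, and $\pi$. For $q=1$, the
factor $2^{3-q}$ may be replaced by $2$.
\end{proposition}
\begin{IEEEproof}
Let $k=\varphi''$, $x,z\in I$, and $0<\theta<\lambda(x,z)$. By \eqref{eq:split},
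$z=\theta x+(1-\theta)y$ for some $y\in I$. Dropping the term of $y$ in
\eqref{eq:scalar} gives $\theta^{2-q}k(z)/k(x)\le\kappa_1$. Letting
$\theta\to\lambda(x,z)$ proves the first inequality in \eqref{eq:main}. The
second was noted after Definition~\ref{def:T}.

For the upper bounds, suppose that $\tilde k\in\cS_{2-q}$ and
$\tilde k\le k\le\kappa\tilde k$. Since $\sG_k$ is linear and monotone in $k$,
we have $\sF_k(A)\preceq\sF_{\tilde k}(A)\preceq\kappa\,\sF_k(A)$ for every $A$.
With $C=\sum_t\pi_tA_t$, Proposition~\ref{prop:stieltjes} then gives
\[
\sum_t\pi_t^{2-q}\,\sF_k(A_t)\preceq\sum_t\pi_t^{2-q}\,\sF_{\tilde k}(A_t)
\preceq\sF_{\tilde k}(C)\preceq\kappa\,\sF_k(C).
\]
Thus, $\kappa_\infty\le\kappa$ by Corollary~\ref{cor:criterion}. Whenever the
claimed bound is finite, Proposition~\ref{prop:approx} supplies such a
$\tilde k$, with $\kappa=2^{3-q}\gamma$ or, for $q=1$, with $\kappa=2\kappa_1$.
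The last assertions follow from \eqref{eq:MAF}.
\end{IEEEproof}

\subsection{Fixed Weights and Small Weights}

Convexity for one weight vector is weaker than \eqref{eq:MAF}, but it is enough
for a bound that is valid for all weights and dimensions.

\medskip
\begin{proposition}\label{prop:single}
Let $\varphi$ be a generator and $q\in[0,1]$. If $T^\pi_{q,\varphi}$ is convex
for $d=1$ and one weight vector $\pi$, then
$\gamma(\varphi,q)\le\pi_{\max}^{q-2}$, and hence
$\kappa_\infty(\varphi,q)\le2^{3-q}\pi_{\max}^{q-2}$.
\end{proposition}
\begin{IEEEproof}
Write $\theta=\pi_{\max}$, $s=2-q$, and $k=\varphi''$. If $\lambda(x,z)>\theta$,
apply \eqref{eq:scalar} with $x$ in a position of weight $\theta$ and
$(z-\theta x)/(1-\theta)$ in all other positions. This gives
$k(z)\le\theta^{-s}k(x)$.

For arbitrary $x,z\in I$, let $n\ge1$ satisfy
$\theta^n<\lambda(x,z)\le\theta^{n-1}$. Choose a monotone sequence
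$x=z_0,\ldots,z_n=z$ with $\lambda(z_{i-1},z_i)=\lambda(x,z)^{1/n}>\theta$: take
the $z_i$ in geometric progression if $z\le x$, and the $w(z_i)$ in geometric
progression otherwise. Then $k(z)\le\theta^{-ns}k(x)$, so that
$\lambda(x,z)^sk(z)/k(x)\le\theta^{-s}$.
\end{IEEEproof}
\medskip

The next corollary involves no factor. It says that, in the limit of small
weights, scalars and matrices have the same positive critical value of $q$.

\medskip
\begin{corollary}\label{cor:threshold}
For a generator $\varphi$ and $q\in(0,1]$, the following are equivalent:
\begin{enumerate}
\item[(a)] for each $r\in[0,q)$, there is a weight vector $\pi$ such that
$T^\pi_{r,\varphi}$ is convex for $d=1$;
\item[(b)] for each $r\in[0,q)$, $\gamma(\varphi,r)<\infty$;
\item[(c)] for each $r\in[0,q)$, there is $\delta>0$ such that
$T^\pi_{r,\varphi}$ is convex in every dimension whenever $\pi_{\max}\le\delta$.
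\end{enumerate}
If $-1/\varphi''$ is $(2-q)$-convex, then (c) holds with
$\delta=2^{-(3-q)/(q-r)}$.
\end{corollary}
\begin{IEEEproof}
Clearly (c) implies (a), and (a) implies (b) by Proposition~\ref{prop:single}.
Now let $r<r'\le1$ and suppose that $\kappa=2^{3-r'}\gamma(\varphi,r')$ is
finite. If $\pi_{\max}^{r'-r}\le1/\kappa$, then $\pi_t^r\ge\kappa\pi_t^{r'}$ for
all $t$. Hence, $T^\pi_{r,\varphi}-T^{\pi,\kappa}_{r',\varphi}$ is convex, and
so is $T^\pi_{r,\varphi}$, by Proposition~\ref{prop:main}. Taking $r'\in(r,q)$
shows that (b) implies (c). Taking $r'=q$, with $\gamma(\varphi,q)=1$, gives the
last claim.
\end{IEEEproof}

\subsection{Subadditivity}

Let $X_1,\ldots,X_n$ be independent random variables taking finitely many
values, and let $Z=Z(X_1,\ldots,X_n)\in\HH_d(I)$. Denoting by $E_i$ the
expectation over $X_i$ alone, define
\[
H_\varphi(Z):=E\Tr\varphi(Z)-\Tr\varphi(EZ),\qquad
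H^{(i)}_\varphi(Z):=E\big[\Tr\varphi(Z)-\Tr\varphi(E_iZ)\big].
\]
Chen and Tropp proved that $H_\varphi\le\sum_iH_\varphi^{(i)}$ for the functions
in their class \cite[Th.~1.5]{CT}. At the price of a factor $2$, the scalar
hypothesis of \cite{BR,LO} suffices.

\medskip
\begin{corollary}\label{cor:subadd}
If $\varphi$ is a generator and $1/\varphi''$ is concave, then, for all $d$ and
$n$,
\begin{equation}
H_\varphi(Z)\le2\sum_{i=1}^nH^{(i)}_\varphi(Z).
\end{equation}
\end{corollary}
\begin{IEEEproof}
Take $\tilde k$ from Proposition~\ref{prop:approx}(ii), with $\kappa_1=1$, and
let $\psi''=\tilde k$. The functions $2\psi-\varphi$ and $\varphi-\psi$ are
convex, so Jensen's inequality gives $H_\varphi\le2H_\psi$ and
$H^{(i)}_\psi\le H^{(i)}_\varphi$. It remains to apply the usual telescoping
argument to $\psi$. With $Z_0=Z$ and $Z_i=E_iZ_{i-1}$,
\[
H_\psi(Z)=\sum_iH^{(i)}_\psi(Z_{i-1})\le\sum_iH^{(i)}_\psi(Z).
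\]
To justify the inequality, note that $H_\psi^{(i)}$ is the expectation of a
matrix Jensen difference whose weights are the law of $X_i$. This difference is
jointly convex by Proposition~\ref{prop:stieltjes}. Its expectation therefore
does not increase when its arguments are averaged over $X_1,\ldots,X_{i-1}$,
which are independent of $X_i$.
\end{IEEEproof}

\section{Removing the Factor}\label{sec:exact}

\subsection{Operator Monotonicity}

On the half-line, the criterion restricts $\varphi$ in a way that has no scalar
counterpart. We see this by freezing one variable of $G_k$, a standard device
when $q=1$ (see, {\it e.g.}, \cite{Zhang}).

\medskip
\begin{proposition}\label{prop:slice}
Let $\varphi$ be a generator on $(0,\infty)$, with
$\kappa=\kappa_{d+1}(\varphi,q)<\infty$. For $y>0$, let
$f_y(x)=1/G_{\varphi''}(x,y)$. Then, $f_y(A)\preceq\kappa f_y(B)$ for all
$A,B\in\HH_d$ with $0\prec A\preceq B$.
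\end{proposition}
\begin{IEEEproof}
Let $k=\varphi''$, $\hat A=A\oplus y$, and $\hat B=B\oplus y$. For
$\theta\in(0,1)$, the matrix $(\hat B-\theta\hat A)/(1-\theta)$ is positive
definite, so \eqref{eq:criterion} gives
$\theta^{2-q}\sF_k(\hat A)\preceq\kappa\,\sF_k(\hat B)$. Let $\theta\to1$, and
test the result on $X=(v\oplus0)\,e_{d+1}^*$, where $v\in\mathbb{C}^d$. Since
$X\hat A=X\hat B=yX$, we have $\langle X,\sF_k(\hat A)X\rangle=v^*f_y(A)v$, and
likewise for $B$.
\end{IEEEproof}

\medskip
\begin{proposition}\label{prop:halfline}
Let $\varphi$ be a generator on $(0,\infty)$.
\begin{enumerate}
\item[(i)] For $q\le0$, $\kappa_\infty(\varphi,q)=1$ if and only if $\varphi'$
is operator monotone.
\item[(ii)] For $q\in(0,1]$, if $\kappa_\infty(\varphi,q)=1$, then $\varphi'$ is
operator monotone and $x^{2-q}\varphi''(x)$ is nondecreasing.
\item[(iii)] For $q\in(0,1]$, if $\varphi'$ is operator monotone and
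$x^{2-2q}\varphi''(x)$ is nondecreasing, then $\kappa_\infty(\varphi,q)=1$.
\end{enumerate}
Consequently, $\kappa_\infty(\varphi,q)=1$ for some $q>0$ if and only if
$\varphi'$ is operator monotone and $x^{2-\epsilon}\varphi''(x)$ is
nondecreasing for some $\epsilon>0$.
\end{proposition}
\begin{IEEEproof}
Let $k=\varphi''$. We begin with the necessary conditions. If
$\kappa_\infty(\varphi,q)=1$, the function $f_1$ of Proposition~\ref{prop:slice}
is operator monotone. By (A3), $G_k(x,1)=\beta+\int(x+\xi)^{-1}d\nu(\xi)$, and
hence
\[
\varphi'(x)=\varphi'(1)+(x-1)\,G_k(x,1)
=\varphi'(1)+\beta(x-1)+\int\Big(1-\frac{1+\xi}{x+\xi}\Big)d\nu(\xi)
\]
is operator monotone. If $q\in(0,1]$, then \eqref{eq:main} also gives
$\gamma(\varphi,q)=1$, so $z^{2-q}k(z)\le x^{2-q}k(x)$ for $z\le x$. This proves
(ii) and one direction of (i).

Suppose now that $\varphi'$ is operator monotone. By (A2), $k$ is a positive
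mixture of the constant $1$ and of the functions $(x+\xi)^{-2}$, $\xi\ge0$.
Thus, $k\in\cS_2$, and Proposition~\ref{prop:stieltjes} gives
$\kappa_\infty(\varphi,0)=1$. Since decreasing $q$ preserves convexity, (i)
follows.

For (iii), we first claim that, for positive definite $B_1,\ldots,B_m$,
\begin{equation}\label{eq:sqrt}
\sum_t\pi_t\,\sF_k(B_t)\preceq\sF_k\Big(\sum_t\sqrt{\pi_t}\,B_t\Big).
\end{equation}
By closure under mixtures, only two cases need to be checked. If $k=1$, both
sides are the identity. If $k(x)=(x+\xi)^{-2}$, then
$\sF_k(B)=(\sL_B+\xi)(\sR_B+\xi)$, and the right side minus the left side is
\[
\sum_{t\neq t'}\sqrt{\pi_t\pi_{t'}}\;\sL_{B_t}\sR_{B_{t'}}
+\xi\sum_t(\sqrt{\pi_t}-\pi_t)(\sL_{B_t}+\sR_{B_t})\succeq0 .
\]
Next, the hypothesis of (iii) says that $k(\theta x)\le\theta^{2q-2}k(x)$ for
$\theta\in(0,1]$. By \eqref{eq:G}, this implies
$\sF_k(\theta A)\succeq\theta^{2-2q}\sF_k(A)$. Taking $B_t=\sqrt{\pi_t}A_t$ in
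\eqref{eq:sqrt}, we conclude that
\[
\sF_k\Big(\sum_t\pi_tA_t\Big)\succeq\sum_t\pi_t\,\sF_k(\sqrt{\pi_t}A_t)
\succeq\sum_t\pi_t^{2-q}\,\sF_k(A_t),
\]
which is \eqref{eq:criterion} with $\kappa=1$. The final statement combines (ii)
and (iii), as $q>1$ is already excluded for $d=1$.
\end{IEEEproof}

\subsection{Limits of the Main Result}

Neither the presence of a factor nor the restriction $q\ge0$ in
Proposition~\ref{prop:main} is an artifact of the proof.

\medskip
\begin{proposition}\label{prop:limits}
On each of the two intervals $I$, the following hold.
\begin{enumerate}
\item[(i)] For every $q\in[0,1]$, some generator has
$\kappa_1(\varphi,q)=1<\kappa_\infty(\varphi,q)$.
\item[(ii)] For every $q<0$, a generator with $\varphi''(x)=x^{q-2}$ has
$\kappa_1(\varphi,q)=1$ and $\kappa_3(\varphi,q)=\infty$.
\end{enumerate}
\end{proposition}
\begin{IEEEproof}
For (i), let $1/\varphi''(x)=\min\{x,1\}$ on the half-line. This function is
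positive and concave, and $\pi_t^{2-q}\le\pi_t$, so $\kappa_1=1$. As $\varphi'$
is not analytic, it is not operator monotone, and $\kappa_\infty>1$ by
Proposition~\ref{prop:halfline}. A violation of convexity involves finitely many
matrices, whose spectra lie in some interval $(0,R)$. The function
$\varphi(Rx)$ is then an example on $(0,1)$.

In (ii), homogeneity makes the convexity factors on the two intervals equal, so
we take $I=(0,\infty)$. Superadditivity of the scalar function $x^{2-q}$ gives
$\kappa_1=1$. Suppose that $\kappa=\kappa_3$ is finite, and let $p=1-q>1$. Here
$f_y(x)=p(y-x)/(x^{-p}-y^{-p})$, so $f_y(x)/(py)\to x^p$ as $y\to\infty$.
Proposition~\ref{prop:slice} thus yields $A^p\preceq\kappa B^p$ for all
$2\times2$ matrices $0\prec A\preceq B$. By continuity, $A$ may also be
singular. Take $B=\mathrm{diag}(1,\epsilon)$ and $A=vv^*$, with
$v=(1,\sqrt\epsilon)^{T}/\sqrt2$. Then $A\preceq B$, because $v^*B^{-1}v=1$.
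Since $A^p=\|v\|^{2p-2}vv^*$ and $\|v\|^2\ge1/2$, comparing the $(2,2)$ entries
gives $2^{-p}\epsilon\le\kappa\epsilon^p$. This is false for small $\epsilon$.
\end{IEEEproof}

\section{The Quantum Jensen-Tsallis $q$-Difference}\label{sec:tsallis}

\subsection{Definition}

A density matrix is a positive semidefinite matrix $\rho$ of unit trace. Its
Tsallis entropy is $S_q(\rho)=(1-\Tr\rho^q)/(q-1)$, with the limiting cases
$S_1(\rho)=-\Tr\rho\ln\rho$ and $S_0(\rho)=\operatorname{rank}\rho-1$. For
$q\ge0$, the \emph{quantum JTqD} of density matrices $\rho_1,\ldots,\rho_m$ is
\begin{equation}
T_q^\pi(\rho_1,\ldots,\rho_m):=S_q\Big(\sum_t\pi_t\rho_t\Big)
-\sum_t\pi_t^q\,S_q(\rho_t).
\end{equation}
For commuting matrices, this is the JTqD of \cite{MAF}. For $q=1$, it is the
quantum JSD, whose joint convexity is classical. It should be distinguished from
the quantum Jensen-Tsallis divergence, which has $\pi_t$ in place of $\pi_t^q$
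and is jointly convex for $q\in[1,2]$ \cite{CT,Vir}.

\subsection{Properties of the Quantum JTqD}

The second derivative of the Tsallis generator is a single power, so no factor
is needed and the classical range of convexity is fully retained.

\medskip
\begin{proposition}\label{prop:tsallis}
Let $d\ge2$, $q\ge0$, and let $\pi$ be any weight vector. The quantum JTqD is
jointly convex on $d\times d$ density matrices if and only if $q\le1$.
\end{proposition}
\begin{IEEEproof}
For $q>0$, we have $S_q=-\Tr\varphi_q$, where $\varphi_q(x)=(x^q-x)/(q-1)$ and
$\varphi_1(x)=x\ln x$. In both cases, $\varphi_q''(x)=q\,x^{q-2}$. If
$q\in(0,1]$, Proposition~\ref{prop:stieltjes} gives convexity on positive
definite matrices, and continuity extends it to singular ones. The function
$T_0^\pi$ is the pointwise limit of $T_q^\pi$ as $q\downarrow0$, so it is convex
too. If $q>1$, then
$T_q^\pi(\rho,\ldots,\rho)=(1-\sum_t\pi_t^q)\,S_q(\rho)$. This vanishes on pure
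states and is positive on all other states, so it is not convex.
\end{IEEEproof}

\medskip
\begin{corollary}
Let $q\in(0,1)$.
\begin{enumerate}
\item[(i)] The map $(A,B)\mapsto\Tr(A+B)^q-\Tr A^q-\Tr B^q$ is jointly convex on
positive semidefinite matrices.
\item[(ii)] If $p_t$ is the distribution of outcomes when $\rho_t$ is measured
in a fixed orthonormal basis, then
$T_q^\pi(p_1,\ldots,p_m)\le T_q^\pi(\rho_1,\ldots,\rho_m)$.
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
The map in (i) is $T^{\pi}_{q,\varphi}(2A,2B)$, with $\varphi(x)=-x^q$ and
$\pi=(1/2,1/2)$, so Proposition~\ref{prop:stieltjes} and continuity apply. For
(ii), write the matrices in the given basis. The diagonal part of $\rho_t$ is
the average of $U\rho_tU^*$ over all diagonal matrices $U$ with entries $\pm1$.
The claim follows from Proposition~\ref{prop:tsallis} and the invariance of
$T_q^\pi$ under a common unitary conjugation.
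\end{IEEEproof}

\section{Conclusion}\label{sec:conclusion}

For $q\in[0,1]$, the scalar condition of \cite{BR,MAF} makes Jensen
$q$-differences convex on matrices of every size, once the averaged entropy is
multiplied by a factor of at most $8$ (at most $2$ for $q=1$). The proof
combines the superadditivity of an inverse Hessian with an approximation by
generalized Stieltjes functions. For second derivatives in that class, which
includes the Tsallis case, no factor is needed.

Two questions are left open. The best universal factor is larger than $1$, but
we have not determined it. Also, for $0<q\le1$, our necessary and our sufficient
conditions for $\kappa_\infty=1$ on the half-line do not coincide; an explicit
characterization was obtained only for $q\le0$.

\appendix[Results Used Without Proof]

All measures below are positive and such that the integrals converge.
\begin{enumerate}
\item[(A1)] \emph{Daleckii-Krein formula} \cite[Sec.~V.3]{Bhatia}: If
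$g\in C^1(I)$, then $A\mapsto g(A)$ is continuously differentiable on
$\HH_d(I)$. In an eigenbasis of $A$, its derivative multiplies the $(i,j)$ entry
by $(g(a_i)-g(a_j))/(a_i-a_j)$, read as $g'(a_i)$ when $a_i=a_j$. In particular,
the gradient of $\Tr g$ at $A$ is $g'(A)$.

\item[(A2)] \emph{L\"owner's theorem} \cite[Sec.~V.4]{Bhatia}: A nonconstant
function $g$ on $(0,\infty)$ is operator monotone if and only if it has an
analytic continuation that maps the upper half-plane into itself. In that case,
$g'(x)=\beta+\int_{[0,\infty)}(x+\xi)^{-2}d\nu(\xi)$, with $\beta\ge0$.

\item[(A3)] \emph{Reciprocals} \cite[Th.~3.1]{AH}: If
$g:(0,\infty)\to(0,\infty)$ is operator monotone, then
$1/g(x)=\beta+\int_{[0,\infty)}(x+\xi)^{-1}d\nu(\xi)$, with $\beta\ge0$.

\item[(A4)] \emph{Operator means} \cite{KA}: If $f:(0,\infty)\to(0,\infty)$ is
operator monotone, the operation
$P\,\sigma_f\,Q:=P^{1/2}f(P^{-1/2}QP^{-1/2})P^{1/2}$ on positive definite
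operators is nondecreasing in each argument and satisfies
$(P+P')\,\sigma_f\,(Q+Q')\succeq P\,\sigma_f\,Q+P'\,\sigma_f\,Q'$.

\item[(A5)] \emph{Concave functions} \cite[Sec.~5.4]{BL}: A concave function
$g:(0,\infty)\to(0,\infty)$ can be written as
$g(u)=a+bu+\int_{(0,\infty)}\min\{u,\xi\}\,d\mu(\xi)$. Here $a=g(0+)\ge0$,
$b=\lim_{u\to\infty}g(u)/u\ge0$, and $\mu=-g''$ in the sense of distributions.
\end{enumerate}

\begin{thebibliography}{99}

\bibitem{Lin} J. Lin, ``Divergence measures based on the Shannon entropy,''
\emph{IEEE Trans. Inf. Theory}, vol.~37, pp.~145--151, 1991.

\bibitem{BR} J. Burbea and C. R. Rao, ``On the convexity of some divergence
measures based on entropy functions,'' \emph{IEEE Trans. Inf. Theory}, vol.~28,
pp.~489--495, 1982.

\bibitem{LO} R. Lata{\l}a and K. Oleszkiewicz, ``Between Sobolev and
Poincar\'e,'' in \emph{Geometric Aspects of Functional Analysis}, Lecture Notes
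in Math., vol.~1745. Springer, 2000, pp.~147--168.

\bibitem{Tsallis} C. Tsallis, ``Possible generalization of Boltzmann-Gibbs
statistics,'' \emph{J. Stat. Phys.}, vol.~52, pp.~479--487, 1988.

\bibitem{MAF} A. F. T. Martins, P. M. Q. Aguiar, and M. A. T. Figueiredo,
``Nonextensive generalizations of the Jensen-Shannon divergence,''
arXiv:0804.1653, 2008.

\bibitem{CT} R. Y. Chen and J. A. Tropp, ``Subadditivity of matrix
$\varphi$-entropy and concentration of random matrices,'' \emph{Electron. J.
Probab.}, vol.~19, no.~27, pp.~1--30, 2014. Numbering as in the August 2013
version of arXiv:1308.2952.

\bibitem{Vir} D. Virosztek, ``Jointly convex quantum Jensen divergences,''
\emph{Linear Algebra Appl.}, vol.~576, pp.~67--78, 2019.

\bibitem{HZ} F. Hansen and Z. Zhang, ``Characterisation of matrix entropies,''
\emph{Lett. Math. Phys.}, vol.~105, pp.~1399--1411, 2015.

\bibitem{PV} J. Pitrik and D. Virosztek, ``On the joint convexity of the Bregman
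divergence of matrices,'' \emph{Lett. Math. Phys.}, vol.~105, pp.~675--692, 2015.

\bibitem{LW} Y. Liu and Q. Wang, ``On estimating the trace of quantum state
powers,'' arXiv:2410.13559, 2024.

\bibitem{WG} C. Wang and A. Gohari, ``Matrix $\Phi$-entropic measures of
dependence,'' arXiv:2610.29576, 2026.

\bibitem{Lieb} E. H. Lieb, ``Convex trace functions and the Wigner-Yanase-Dyson
conjecture,'' \emph{Adv. Math.}, vol.~11, pp.~267--288, 1973.

\bibitem{DF} S. S. Dragomir and S. Fitzpatrick, ``The Jensen inequality for
$s$-Breckner convex functions in linear spaces,'' \emph{Demonstratio Math.},
vol.~33, no.~1, 2000.

\bibitem{Hansen} F. Hansen, ``Trace functions with applications in quantum
physics,'' \emph{J. Stat. Phys.}, vol.~154, pp.~807--818, 2014.

\bibitem{Peetre} J. Peetre, ``On interpolation functions. II,'' \emph{Acta Sci.
Math. (Szeged)}, vol.~29, pp.~91--92, 1968.

\bibitem{BL} J. Bergh and J. L\"ofstr\"om, \emph{Interpolation Spaces: An
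Introduction}. Springer, 1976.

\bibitem{Zhang} H. Zhang, ``Some convexity and monotonicity results of trace
functionals,'' arXiv:2108.05785, 2021.

\bibitem{Bhatia} R. Bhatia, \emph{Matrix Analysis}. Springer, 1997.

\bibitem{AH} T. Ando and F. Hiai, ``Operator log-convex functions and operator
means,'' \emph{Math. Ann.}, vol.~350, pp.~611--630, 2011.

\bibitem{KA} F. Kubo and T. Ando, ``Means of positive linear operators,''
\emph{Math. Ann.}, vol.~246, pp.~205--224, 1980.

\end{thebibliography}

\end{document}
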